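\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\urank}{urank}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Sharp, order-free spectral gap bounds\\ for deterministic tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-rank tensor can be estimated from the entries indexed by the walks of an
expander graph. We determine, up to an absolute constant, the accuracy that the
spectral gap guarantees. For a bounded tensor of order $t$ and CP-rank $r$, and a
$d$-regular graph with second eigenvalue $\lambda$, Harris, L\'opez, Read and Zhu
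bounded the mean squared error by $O(2^t t\,r^{3t-5}\lambda/d)$. We obtain
$O(r^2\lambda^2/d^2)$ from the same entries, with no dependence on $t$. The
estimator tolerates arbitrary noise and solves a semidefinite program of size
polynomial in that of the tensor. A matching lower bound holds for every order,
rank and estimator, even on nearly Ramanujan graphs. The main tool is a mixing
inequality for low-rank tensors whose error does not accumulate along the walk.
It also improves the known bound for Poisson observations.
\end{abstract}

\section{Introduction}

When a multidimensional array is too expensive to measure in full, one can measure
a fixed set of entries and infer the others from low rank. It is then useful to
have a computable quantity that certifies the chosen set for all low-rank targets
at once. The spectral gap is the standard candidate, and this paper asks how much
it certifies.

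Let $T$ be a real $n\times\cdots\times n$ tensor of order $t\ge2$ and CP-rank $r$,
observed on $E\subseteq[n]^t$. For matrices observed on the edges of a $d$-regular
graph $G$ with second eigenvalue $\lambda$, max-norm minimization has mean squared
error $O(r|T|_\infty^2\lambda/d)$ \cite{HSS,BDH}. Exact recovery is possible under
additional incoherence conditions \cite{BJ}. For tensors, sample sizes linear or
nearly linear in $n$ are known for random patterns \cite{GPY,LMSZ}. Harris and Zhu
\cite{HZ} gave a deterministic guarantee by taking $E$ to be the set of walks in
$G$ with $t$ vertices.

The closest work is that of Harris, L\'opez, Read and Zhu
\cite[Theorem 2.6]{HLRZ}. On the same pattern, their interpolant of least atomic
norm satisfies
\begin{equation}\label{eq:old}
\frac1{n^t}\|\hat T-T\|_F^2\le 2^t(2t-3)K_G^2\,r^{3t-5}\,\frac\lambda d\,|T|_\infty^2,
\end{equation}
where $K_G$ is Grothendieck's constant. We know of no better published bound for
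this pattern. It is informative only when $\lambda/d$ is exponentially small in
$t$, and no efficient algorithm is known for the estimator.

Our main result, Theorem~\ref{thm:main}, gives a semidefinite programming
estimator that uses the same entries and achieves
\begin{equation}\label{eq:new}
\frac1{n^t}\|\hat T-T\|_F^2\le 48^2\,r^2\Big(\frac\lambda d\Big)^2|T|_\infty^2 .
\end{equation}
The order has disappeared from both the exponent and the constant, and the
eigenvalue ratio is squared. Section~\ref{sec:poisson} treats count data.
Section~\ref{sec:lower} shows that only the absolute constant in \eqref{eq:new}
can be improved, and that no order-free bound holds for Tucker or tensor-train
rank. Notation is collected in App.~\ref{app:notation}, and the proofs follow it.

\section{Theoretical results}

\subsection{Factorization norm properties}

We use the CP-rank only through the \textbf{unfolding rank} $\urank(T)$. This is
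the largest rank of a matrix obtained from $T$ by letting an arbitrary subset of
the modes index the rows and the other modes index the columns. It is at most the
CP-rank.

Let $\pi=(P_0,\dots,P_\ell)$, with $\ell\ge1$, be an ordered partition of $[t]$.
Empty parts are allowed. A \textbf{$\pi$-factorization} of a tensor $Z$ is an
identity
\begin{equation}\label{eq:fact}
Z(x)=u(x_{P_0})^\top M_1(x_{P_1})\cdots M_{\ell-1}(x_{P_{\ell-1}})\,v(x_{P_\ell}),
\qquad x\in[n]^t,
\end{equation}
where $u,v$ are vector-valued and each $M_j(x_{P_j})$ is a matrix of operator norm
at most $1$. Let $\|Z\|_\pi$ be the infimum of $\max\|u\|\cdot\max\|v\|$ over all
such factorizations. This is the classical Haagerup tensor norm \cite{Paulsen}.
For $\ell=1$ it is the max-norm of an unfolding.

The partitions we need come from breaking a walk into pieces. Think of
$i\in[t-1]$ as the step from mode $i$ to mode $i+1$. A \textbf{run} of
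$K\subseteq[t-1]$ is a maximal set $\{a,\dots,b-1\}$ of consecutive elements of
$K$. It has length $b-a$ and covers the modes $a,\dots,b$. Different runs cover
disjoint sets of modes.

\begin{definition}\label{def:norms}
For $K\subseteq[t-1]$ and $1\le\ell\le t-1$, define
$\pi(K,\ell)=(P_0,\dots,P_\ell)$ as follows. For each run $\{a,\dots,b-1\}$ of $K$
of length at most $\ell$, put $b$ in $P_\ell$, and put $a+j$ in $P_j$ for
$0<j<b-a$. Put all other modes in $P_0$. Let $Z_K$ be the unfolding of $Z$ along
the two parts of $\pi(K,1)$. With $\|\cdot\|_*$ the matrix nuclear norm, set
\[
h_\ell(Z)=\max_{K\subseteq[t-1]}\|Z\|_{\pi(K,\ell)},\qquad
\nu(Z)=\frac1{2^{t-1}}\sum_{K\subseteq[t-1]}\frac{\|Z_K\|_*}{n^{t/2}}.
\]
\end{definition}

These quantities behave well under the Hadamard product $*$ and are controlled by
the rank (proof in App.~\ref{app:norms}):

\begin{theorem}\label{thm:norms}
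For all tensors $Z,Z'$ and all $1\le\ell\le t-1$:
\begin{enumerate}
\item If $\urank(Z)\le r$, then $h_\ell(Z)\le r^{\ell/2}|Z|_\infty$.
\item $h_\ell$ and $\nu$ are norms, and $\nu(Z)\le h_1(Z)$.
\item $h_\ell(Z*Z')\le h_\ell(Z)h_\ell(Z')$ and $\nu(Z*Z')\le h_1(Z)\nu(Z')$.
\item The conditions $h_\ell(Z)\le\tau$ and $\nu(Z)\le\tau$ have semidefinite
descriptions of size $(n^t)^{O(1)}$.
\end{enumerate}
\end{theorem}

\subsection{Deterministic tensor completion}

Throughout, $G$ is a simple $d$-regular graph on $[n]$ with second eigenvalue (in
absolute value) $\lambda\in(0,d)$, and $\theta=\lambda/d$.

\begin{definition}[Lifted pattern \cite{HZ,HLRZ}]
The pattern lifted from $G$ is the set $E$ of all $x\in[n]^t$ such that $x_i$ is
adjacent to $x_{i+1}$ for every $i<t$. It has $nd^{t-1}$ elements.
\end{definition}

Write $\E Z$ for the average of all entries of $Z$, and $\E_EZ$ for the average
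over $E$. Put $\|Z\|_{L^2}^2=\E(Z*Z)=n^{-t}\|Z\|_F^2$ and $\|Z\|_E^2=\E_E(Z*Z)$.
The central step is the following mixing inequality (proof in
App.~\ref{app:mixing}):

\begin{theorem}\label{thm:mixing}
If $\theta\le1/8$, then every tensor $Z$ of order $t$ satisfies
\[
|\E_EZ-\E Z|\le 8\theta\,\nu(Z)+4\sum_{\ell=2}^{t-1}(2\theta)^\ell h_\ell(Z).
\]
\end{theorem}

In particular, $|\E_EZ-\E Z|\le16\,\theta\sqrt r\,|Z|_\infty$ whenever
$\urank(Z)\le r$, however long the walk is. This follows by summing a geometric
series if $\theta\sqrt r\le1/8$, and is trivial otherwise. Bounds independent of
the length were known for other tests, such as symmetric functions and permutation
branching programs \cite{CPT,GV,JMR}.

As is standard in that literature, we separate each step into its uniform part and
an error. This produces $2^{t-1}-1$ error terms. The new ingredient is to collect
them according to the runs of a random set $K$. For fixed $K$ and $\ell$, all
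terms whose longest run has length $\ell$ can be evaluated in one factorization,
where they involve mutually orthogonal components of $u$ and of $v$. Their number
therefore never enters the bound.

\begin{theorem}\label{thm:main}
Let $T$ have order $t\ge2$, with $|T|_\infty\le\alpha$ and $\urank(T)\le r$ (for
example, CP-rank at most $r$). Let $E$ be lifted from $G$, and suppose the
observations $(Y_e)_{e\in E}$ satisfy $\|Y-T\|_E\le\delta$. Let $\hat T$ be any
solution of
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{minimize}\quad&\nu(Z)\\
\text{subject to}\quad&\|Z-Y\|_E\le\delta,\quad |Z|_\infty\le\alpha,\quad
h_\ell(Z)\le\alpha r^{\ell/2}\ \ (1\le\ell\le t-1).
\end{aligned}
\end{equation}
Then
\[
\frac1{n^{t/2}}\|\hat T-T\|_F\le 48\,\alpha r\,\frac\lambda d+2\delta .
\]
Moreover, \eqref{eq:sdp} is a semidefinite program of size $(n^t)^{O(1)}$.
\end{theorem}

The proof is in App.~\ref{app:main}. Taking $\delta=0$ and $\alpha=|T|_\infty$
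gives \eqref{eq:new}. If $\alpha=1$ and $\lambda=O(\sqrt d)$, then degree of order
$r^2/\varepsilon$ gives mean squared error $\varepsilon$ for all orders
simultaneously. The sample size is
\[
|E|=n\cdot O\Big(\frac{r^2}{\varepsilon}\Big)^{t-1},
\qquad\text{compared with}\qquad
O_t\Big(\frac{n\,r^{2(t-1)(3t-5)}}{\varepsilon^{2(t-1)}}\Big)\ \text{ in \cite{HLRZ}.}
\]
For $t=3$, this reduces $nr^{16}/\varepsilon^4$ to $nr^4/\varepsilon^2$.

\section{Poisson Tensor Regression}\label{sec:poisson}

The same argument turns an error bound on $E$ into one on the whole tensor. We
apply it to the count model of \cite[Section 3]{HLRZ}. Let $\mathcal S$ be the set
of tensors of CP-rank at most $r$ with entries in $[0,\alpha]$. For
$T\in\mathcal S$, we observe independent counts $X_e\sim\mathrm{Poisson}(T_e)$,
$e\in E$. Fix a maximal subset $\mathcal C\subseteq\mathcal S$ whose pairwise
$\|\cdot\|_E$-distances exceed $\alpha\theta$. Least squares over $\mathcal C$ has
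the following guarantee (proof in App.~\ref{app:poisson}):

\begin{theorem}\label{thm:poisson}
Let $E$ be lifted from $G$, and let $\hat T$ minimize $\|Z-X\|_E$ over
$Z\in\mathcal C$. With probability at least $1-e^{-nt}$,
\[
\frac1{n^t}\|\hat T-T\|_F^2\le C\alpha^2r^2\theta^2
+\frac{C\alpha\,rt\log t\,\log(2/\theta)}{d^{t-1}},
\]
where $C$ is an absolute constant.
\end{theorem}

For maximum likelihood, \cite[Theorem 3.1]{HLRZ} gives the right side of
\eqref{eq:old}, with $\alpha$ in place of $|T|_\infty$, plus a term of order
$\alpha^3\beta^{-1}t^{3/2}(r^{3t-5}/d^{t-1})^{1/2}\log n$. There $\beta>0$ is a
lower bound on the entries. Theorem~\ref{thm:poisson} needs no such lower bound,
and its error does not grow with $n$.

\section{Lower Bounds}\label{sec:lower}

If $T$ vanishes on $E$, then $T$ and $-T$ produce the same data, so every
estimator has mean squared error at least $\|T\|_{L^2}^2$ on one of them. We
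construct such tensors from Gold's exponential sums \cite{Gold} and the bent
functions of Maiorana and McFarland \cite{McF}. The three results below are proved
in App.~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $r\ge1$, let $s\ge4$ be a power of two, and put $d=(s+2)(s-1)/2$. There are
\begin{enumerate}
\item a $d$-regular graph on $s^2$ vertices with $\lambda/d=1/(s-1)$, and
\item for every sufficiently large multiple $n$ of $s^2$, a $d$-regular graph on
$n$ vertices with $\lambda\le2\sqrt d$,
\end{enumerate}
each with the following property. For every $t\ge2$, some tensor $T$ of order $t$
and CP-rank at most $r$, with entries in $\{0,\pm1\}$, vanishes on the lifted
pattern and satisfies
\[
\frac1{n^t}\|T\|_F^2\ge2^{-7}\min\{1,r^2/s^2\}\ge2^{-8}\min\{1,r^2/d\}.
\]
\end{theorem}

Thus degree of order $r^2/\varepsilon$ is necessary for a guarantee that covers
all nearly Ramanujan graphs. More generally, define
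\[
\mathcal R(t,r,\theta_0)=\sup_{G:\ \lambda/d\le\theta_0}\ \inf_{\hat T}\ \sup_T\
\frac1{n^t}\|\hat T-T\|_F^2 .
\]
Here $\hat T$ ranges over all functions of $(T_e)_{e\in E}$, and $T$ over the
tensors of order $t$ with CP-rank at most $r$ and $|T|_\infty\le1$.

\begin{corollary}\label{cor:minimax}
For all $t\ge2$, $r\ge1$ and $\theta_0\in(0,1)$,
\[
2^{-11}\min\{1,r^2\theta_0^2\}\le\mathcal R(t,r,\theta_0)
\le48^2\min\{1,r^2\theta_0^2\}.
\]
\end{corollary}

Our proof uses unfoldings that interleave the modes. The unfoldings which define
the Tucker and tensor-train ranks would not suffice.

\begin{proposition}\label{prop:tt}
For the graphs constructed for Theorem~\ref{thm:lower} with $r=1$, and every
$t\ge2$, there is a $\{0,1\}$-valued tensor $T$ with Tucker ranks at most $2$ and
tensor-train ranks at most $3$ that vanishes on $E$ and satisfies
\[
\frac1{n^t}\|T\|_F^2=1-\Big(1-\frac1{4s^2}\Big)^{\lfloor t/2\rfloor}.
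\]
The right side tends to $1$ as $t\to\infty$.
\end{proposition}

\section{Conclusion}

For tensors of CP-rank $r$ with entries in $[-1,1]$, observed on a lifted pattern,
the spectral gap guarantees mean squared error of order
$\min\{1,r^2\lambda^2/d^2\}$ and no better. This rate is the same for every order,
and a convex program attains it.

Several limitations remain. Unlike atomic norm minimization, \eqref{eq:sdp}
requires upper bounds on the rank and the entries. It is polynomial in the size of
the tensor but too large for routine use. The lifted pattern itself still has a
number of entries exponential in $t$. Finally, our lower bound concerns the worst
graph with a given gap, so particular graphs or other patterns may do better.

\appendix
\section{Appendix}

\subsection{Notation and definitions}\label{app:notation}

A tensor is a real function on $[n]^t$, and $x_P=(x_i)_{i\in P}$ for
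$P\subseteq[t]$. We write $|Z|_\infty$ for the largest absolute entry, $\|Z\|_F$
for the Frobenius norm and $Z*Z'$ for the entrywise product. An unmarked norm is
the Euclidean or operator norm. The \textbf{CP-rank} of $Z$ is the least number of
products $f_1(x_1)\cdots f_t(x_t)$ that sum to $Z$. The \textbf{unfolding} along
$P$ has rows indexed by $x_P$ and columns by $x_{[t]\setminus P}$. Its ranks for
$P=\{i\}$ are the Tucker ranks, and for $P=[i]$ the tensor-train ranks.

Let $A$ be the adjacency matrix of $G$ and $J$ the all-ones matrix. Then
$Q=A/d-J/n$ has zero row and column sums, and $\|Q\|=\theta$.

For vector-valued functions on $[n]^P$ we use the inner product
$\langle u,u'\rangle=\E\,u^\top u'$ and its norm $\|u\|_{L^2}$. For $L\subseteq P$,
let $\mathcal H_L$ be the space of functions that depend only on $x_L$ and average
to zero over each single coordinate in $L$. These are the spaces of the
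\textbf{Hoeffding decomposition}. If $L\ne L'$, averaging over a coordinate that
lies in exactly one of them shows that $\mathcal H_L\perp\mathcal H_{L'}$. So the
orthogonal projections $u_L$ of $u$ onto $\mathcal H_L$ satisfy
\begin{equation}\label{eq:bessel}
\sum_{L\subseteq P}\|u_L\|_{L^2}^2\le\|u\|_{L^2}^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:norms}}\label{app:norms}

It suffices to prove the statements about $h_\ell$ for $\|\cdot\|_\pi$, with
$\pi=(P_0,\dots,P_\ell)$ fixed. Write $z_j=x_{P_j}$.

\emph{Claim 1.} We iterate the argument for the matrix max-norm in \cite{LMSS}.
For $1\le j\le\ell$, let $U_j$ be the span of the slices
$Z(z_0,\dots,z_{j-1},\cdot)$, viewed as functions of $(z_j,\dots,z_\ell)$. It is
the row space of an unfolding, so $\dim U_j\le r$. By John's ellipsoid theorem,
$U_j$ has a Euclidean norm with
\[
|f|_\infty\le\|f\|_{(j)}\le\sqrt r\,|f|_\infty\qquad(f\in U_j).
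\]
For $j<\ell$, fixing the first argument at $z_j$ defines a linear map
$\rho_j(z_j):U_j\to U_{j+1}$. It does not increase $|\cdot|_\infty$, so its
Euclidean operator norm is at most $\sqrt r$. Evaluation at $z_\ell$ is a
functional of norm at most $1$ on $U_\ell$; let $v(z_\ell)$ represent it. In
orthonormal bases, take $M_j=r^{-1/2}\rho_j^\top$ and
$u(z_0)=r^{(\ell-1)/2}Z(z_0,\cdot)\in U_1$. Then \eqref{eq:fact} holds, and
$\|u(z_0)\|\le r^{\ell/2}|Z|_\infty$.

\emph{Claim 2.} By Claim 1, $\|Z\|_\pi$ is finite. It is homogeneous and at least
$|Z|_\infty$. Given factorizations of nonzero $Z$ and $Z'$ with costs $c$ and
$c'$, rescale them so that $\max\|u\|=\max\|v\|=\sqrt c$ and
$\max\|u'\|=\max\|v'\|=\sqrt{c'}$. The direct sums $u\oplus u'$, $M_j\oplus M_j'$,
$v\oplus v'$ factor $Z+Z'$ with cost at most $c+c'$. So $\|\cdot\|_\pi$ is a norm.

The function $\nu$ is an average of norms. The formula
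$\|B\|_*=\min_{B=UV^\top}\|U\|_F\|V\|_F$ gives
\begin{equation}\label{eq:nuc}
n^{-t/2}\|Z_K\|_*=\min\|u\|_{L^2}\|v\|_{L^2},
\end{equation}
the minimum being over $\pi(K,1)$-factorizations of $Z$. Hence $\nu\le h_1$.

\emph{Claim 3.} The Kronecker products $u\otimes u'$, $M_j\otimes M_j'$,
$v\otimes v'$ factor $Z*Z'$, which proves the first inequality. For the second,
use \eqref{eq:nuc} with $\|u\otimes u'\|_{L^2}\le\max\|u\|\cdot\|u'\|_{L^2}$ and
the same bound for $v\otimes v'$, and average over $K$.

\emph{Claim 4.} We use Gram matrices, as Gribling and Laurent \cite{GL} do for the
dual norm. We claim that $\|Z\|_\pi\le\tau$ if and only if there are vectors
$u(z_0)$ and $v_j(z_j,\dots,z_\ell)$, $1\le j\le\ell$, such that
\begin{gather*}
Z(x)=u(z_0)^\top v_1(z_1,\dots,z_\ell),\qquad
\|u(z_0)\|^2\le\tau^2,\qquad\|v_\ell(z_\ell)\|^2\le1,\\
\big(v_j(z_j,w)^\top v_j(z_j,w')\big)_{w,w'}\preceq
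\big(v_{j+1}(w)^\top v_{j+1}(w')\big)_{w,w'}
\quad\text{for all }1\le j<\ell\text{ and all }z_j .
\end{gather*}
The last condition says exactly that $v_{j+1}(w)\mapsto v_j(z_j,w)$ extends to a
linear map $M_j(z_j)$ of norm at most $1$. So these vectors give a factorization
of cost at most $\tau$. Conversely, a rescaled factorization gives such vectors
through $v_j=M_j\cdots M_{\ell-1}v$. Their Gram matrices are bounded, so the
infimum defining $\|Z\|_\pi$ is attained, and the claim follows.

All the conditions are linear or semidefinite constraints on $Z$ and a Gram matrix
of order at most $tn^t$. There are $2^{t-1}\le n^t$ sets $K$. The nuclear norms in
$\nu$ have their usual semidefinite description \cite{RFP}. \qed

\subsection{Proof of Theorem \ref{thm:mixing}}\label{app:mixing}

\emph{Step 1: expansion over runs.} Put $\Delta=nQ=(n/d)A-J$, and for
$S\subseteq[t-1]$ let $\Delta_S(x)=\prod_{i\in S}\Delta(x_i,x_{i+1})$. The uniform
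measure on $E$ has density $\prod_{i<t}(1+\Delta(x_i,x_{i+1}))$ with respect to
the uniform measure on $[n]^t$. Therefore
\[
\E_EZ-\E Z=\sum_{S\ne\emptyset}\E[\Delta_SZ].
\]
Write $S\sqsubseteq K$ if every run of $S$ is a run of $K$. Let $\partial S$ be
the set of elements of $[t-1]\setminus S$ at distance $1$ from $S$. Then
$S\sqsubseteq K$ exactly when $S\subseteq K$ and $K\cap\partial S=\emptyset$. This
holds for a fraction $1/w_S$ of all sets $K$, where $w_S=2^{|S|+|\partial S|}$.
Let $\mathcal F(K,\ell)$ be the family of nonempty $S\sqsubseteq K$ whose longest
run has length $\ell$. We obtain
\begin{equation}\label{eq:expand}
\E_EZ-\E Z=\frac1{2^{t-1}}\sum_{K\subseteq[t-1]}\ \sum_{\ell=1}^{t-1}\
\sum_{S\in\mathcal F(K,\ell)}w_S\,\E[\Delta_SZ].
\end{equation}
If $S\in\mathcal F(K,\ell)$ has runs of lengths $\ell_1,\dots,\ell_c$, then
$|\partial S|\le2c$, and
\begin{equation}\label{eq:weight}
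w_S\,\theta^{|S|}\le\prod_{k=1}^c4(2\theta)^{\ell_k}\le4(2\theta)^\ell,
\end{equation}
because every factor in the product is at most $8\theta\le1$.

\emph{Step 2: a single term.} Fix $K$, $\ell$ and a $\pi(K,\ell)$-factorization
\eqref{eq:fact} of $Z$. Let $S\in\mathcal F(K,\ell)$ have runs
$\{a_k,\dots,b_k-1\}$ of lengths $\ell_k$, for $1\le k\le c$. Put
$L(S)=\{a_1,\dots,a_c\}$ and $R(S)=\{b_1,\dots,b_c\}$. We show that
\begin{equation}\label{eq:term}
|\E[\Delta_SZ]|\le\theta^{|S|}\,\|u_{L(S)}\|_{L^2}\,\|v_{R(S)}\|_{L^2}.
\end{equation}

By Definition~\ref{def:norms}, the modes covered by $S$ meet $P_0$ in $L(S)$ and
$P_\ell$ in $R(S)$. For $0<j<\ell$, they meet $P_j$ in $\{a_k+j:\ell_k>j\}$. Each
variable $x_{a_k}$ occurs in exactly one factor of $\Delta_S$, and that factor
averages to zero over it. So, with the variables outside $P_0$ fixed, $\Delta_S$
belongs to $\mathcal H_{L(S)}$. We may therefore replace $u$ by $u_{L(S)}$ without
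changing $\E[\Delta_SZ]$. For the same reason we may then replace $v$ by
$v_{R(S)}$.

Next average over the variables not covered by $S$. Each of them now occurs in at
most one $M_j$ and nowhere else. So the averaging replaces $M_j$ by a matrix
$\bar M_j$ of norm at most $1$, which depends only on the variables $x_{a_k+j}$
with $\ell_k>j$.

Consider vector-valued functions of $y\in[n]^c$. Regard $u_{L(S)}$ and $v_{R(S)}$
as such functions, through $y_k=x_{a_k}$ and $y_k=x_{b_k}$ respectively. Let
$\bar M_j$ act by pointwise multiplication, through $y_k=x_{a_k+j}$. For
$1\le j\le\ell$, let $B_j$ apply $Q$ in each coordinate $k$ with $\ell_k\ge j$,
and the identity in the other coordinates. Since
$(Qf)(i)=n^{-1}\sum_{i'}\Delta(i,i')f(i')$, we have
\[
\E[\Delta_SZ]=\big\langle u_{L(S)},\
B_1\bar M_1B_2\cdots\bar M_{\ell-1}B_\ell\,v_{R(S)}\big\rangle .
\]
Indeed, when the right side is expanded, the $k$th coordinate to the right of
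$B_j$ is $x_{\min\{a_k+j,\,b_k\}}$, and $B_j$ supplies the factor
$\Delta(x_{a_k+j-1},x_{a_k+j})$ for each $k$ with $\ell_k\ge j$. On $L^2$, each
$\bar M_j$ has norm at most $1$, and $B_j$ has norm at most
$\theta^{\#\{k:\ell_k\ge j\}}$. These exponents sum to $\sum_k\ell_k=|S|$, which
proves \eqref{eq:term}.

\emph{Step 3: summation.} A set $S\sqsubseteq K$ is a union of runs of $K$. For
fixed $K$ it is therefore determined by $L(S)$, and also by $R(S)$. By
\eqref{eq:weight}, \eqref{eq:term}, Cauchy--Schwarz and \eqref{eq:bessel},
\[
\sum_{S\in\mathcal F(K,\ell)}w_S|\E[\Delta_SZ]|
\le4(2\theta)^\ell\sum_{S\in\mathcal F(K,\ell)}\|u_{L(S)}\|_{L^2}\|v_{R(S)}\|_{L^2}
\le4(2\theta)^\ell\|u\|_{L^2}\|v\|_{L^2}.
\]
Take the infimum over factorizations. For $\ell=1$, \eqref{eq:nuc} gives
$8\theta\,n^{-t/2}\|Z_K\|_*$. For $\ell\ge2$ we get at most
$4(2\theta)^\ell h_\ell(Z)$. Substituting in \eqref{eq:expand} finishes the
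proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Following \cite{HSS,HZ,HLRZ}, we apply the mixing inequality to the squared
residual. The quadratic rate comes from bounding the leading term by a multiple of
the residual's own norm. Max-norm and nuclear norm control were combined for
randomly sampled matrices in \cite{FLTZ}.

\begin{lemma}\label{lem:residual}
Suppose that $|D|_\infty\le2\alpha$, that $h_\ell(D)\le2\alpha r^{\ell/2}$ for all
$\ell$, and that $\nu(D)\le2\sqrt{2r}\,\|D\|_{L^2}$. Then
$\|D\|_{L^2}\le\|D\|_E+48\alpha r\theta$.
\end{lemma}

\begin{proof}
Put $\kappa=\alpha r\theta$. If $r\theta>1/8$, then
$\|D\|_{L^2}\le2\alpha\le16\kappa$. So assume $r\theta\le1/8$. Claim 3 of
Theorem~\ref{thm:norms} gives
\[
\nu(D*D)\le4\sqrt2\,\alpha r\|D\|_{L^2},\qquad h_\ell(D*D)\le4\alpha^2r^\ell .
\]
Applying Theorem~\ref{thm:mixing} to $D*D$, we find
\[
\|D\|_{L^2}^2-\|D\|_E^2
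\le32\sqrt2\,\kappa\|D\|_{L^2}+16\alpha^2\sum_{\ell\ge2}(2r\theta)^\ell
\le32\sqrt2\,\kappa\|D\|_{L^2}+86\kappa^2 .
\]
Hence $(\|D\|_{L^2}-16\sqrt2\,\kappa)^2\le\|D\|_E^2+598\kappa^2$. The lemma
follows because $16\sqrt2+\sqrt{598}<48$.
\end{proof}

By Theorem~\ref{thm:norms}, the program \eqref{eq:sdp} has the stated size, and
its feasible set is compact and contains $T$. Let $D=\hat T-T$. The triangle
inequality gives $\|D\|_E\le2\delta$ and the first two hypotheses of
Lemma~\ref{lem:residual}.

For the third hypothesis we use the standard decomposition from \cite{RFP}. Fix
$K$, and let $\Pi,\Pi'$ be the orthogonal projections onto the column and row
spaces of $T_K$. Put $D''=(I-\Pi)D_K(I-\Pi')$ and $D'=D_K-D''$. Then $D'$ has rank
at most $2r$, $\|D'\|_F\le\|D\|_F$, and $\|T_K+D''\|_*=\|T_K\|_*+\|D''\|_*$.
Therefore
\[
\|\hat T_K\|_*-\|T_K\|_*\ge\|D''\|_*-\|D'\|_*\ge\|D_K\|_*-2\|D'\|_*
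\ge\|D_K\|_*-2\sqrt{2r}\,\|D\|_F .
\]
Divide by $n^{t/2}$ and average over $K$. Since $\nu(\hat T)\le\nu(T)$, this gives
$\nu(D)\le2\sqrt{2r}\,\|D\|_{L^2}$. Lemma~\ref{lem:residual} now proves the
theorem. \qed

\subsection{Proof of Theorem \ref{thm:poisson}}\label{app:poisson}

We bound the error on $E$ by a standard entropy argument. Warren's theorem
\cite{Warren} states that $N\ge k$ real polynomials of degree at most $t$ in $k$
variables take at most $(4etN/k)^k$ strict sign patterns. The entries of a tensor
in $\mathcal S$ are polynomials of degree $t$ in $k=nrt$ parameters. If
$\mathcal S$ shatters $N\ge k$ entries with respect to some thresholds, then
$2^N\le(4etN/k)^k$. So $\mathcal S$ has pseudo-dimension $p=O(nrt\log t)$.

Haussler's bound \cite{Haussler} states that, in a class of $[0,1]$-valued
functions of pseudo-dimension $p$, a set that is $\eta$-separated in $L^1$ of a
probability measure has at most $e(p+1)(2e/\eta)^p$ elements. The set
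$\mathcal C/\alpha$ is $\theta^2$-separated in $L^1$ of the uniform measure on
$E$. Hence
\[
\Lambda:=\log|\mathcal C|+nt=O\big(nrt\log t\,\log(2/\theta)\big).
\]

By maximality, some $T_0\in\mathcal C$ has $\|T_0-T\|_E\le\alpha\theta$. Let
$\xi=X-T$ on $E$. For $|z|\le1$, the mean of $e^{z\xi_e}$ is
$\exp(T_e(e^z-1-z))\le e^{\alpha z^2}$. Take $z=(Z-T_0)_e/(8\alpha)$ at the entry
$e$. Independence, Markov's inequality and a union bound show that, with
probability at least $1-e^{-nt}$,
\[
\E_E[\xi*(Z-T_0)]\le\frac18\|Z-T_0\|_E^2+\frac{8\alpha\Lambda}{|E|}
\qquad\text{for all }Z\in\mathcal C .
\]
On this event, $\|\hat T-X\|_E\le\|T_0-X\|_E$ implies
\[
\|\hat T-T\|_E^2\le\|T_0-T\|_E^2+2\E_E[\xi*(\hat T-T_0)]
\le\frac32\alpha^2\theta^2+\frac12\|\hat T-T\|_E^2+\frac{16\alpha\Lambda}{|E|}.
\]
So $D=\hat T-T$ satisfies
$\|D\|_E^2\le3\alpha^2\theta^2+32\alpha\Lambda/(nd^{t-1})$. Both $\hat T$ and $T$
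lie in $\mathcal S$. Thus $|D|_\infty\le\alpha$ and
$h_\ell(D)\le2\alpha r^{\ell/2}$, while $\urank(D)\le2r$ gives
$\nu(D)\le\sqrt{2r}\,\|D\|_{L^2}$. Apply Lemma~\ref{lem:residual} and square. \qed

\subsection{Proofs for Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $q=2^k$ be the largest power of two with $k$ odd and
$q\le\min\{\max\{r,2\},s\}$. Then $q>\min\{r,s\}/4$. Write $m=s/q=2^j$.

\emph{An exponential sum.} Let $\chi(z)=(-1)^{\Tr z}$ on $\F_q$. As $k$ is odd,
$\chi(1)=-1$ and cubing permutes $\F_q$. For $a\ne0$, let $w_a$ be the unique
solution of $aw^3=1$, and put $w_0=0$. Then $a\mapsto w_a$ is a permutation of
$\F_q$. Define $g(a,b)=\sum_{z\in\F_q}\chi(az^3+bz)$. We recall Gold's
computation. Since $\Tr(z)=\Tr(z^2)$, for $a\ne0$ we have
\begin{equation}\label{eq:gold}
g(a,b)^2=\sum_w\chi(aw^3+bw)\sum_z\chi\big((aw+a^2w^4)z^2\big)
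=q\big(1-\chi(bw_a)\big).
\end{equation}
The second equality holds because the inner sum vanishes unless $w\in\{0,w_a\}$.

\emph{The graph.} On the group $V=\F_q\times\F_q\times\F_2^j\times\F_2^j$, of
order $s^2$, define
\[
f(a,b,y,z)=\chi(bw_a)(-1)^{y\cdot z}.
\]
Join distinct $x,x'\in V$ when $f(x+x')=1$. As $f(0)=1$, the adjacency matrix is
$A=(J+H)/2-I$, where $H_{x,x'}=f(x+x')$. Each character $\psi$ of $V$ is an
eigenvector of $H$, with eigenvalue $\sum_xf(x)\psi(x)$. Summing first over $b$
and $z$ leaves a single pair $(a,y)$. So this eigenvalue is $\pm qm=\pm s$, and it
is $+s$ for the trivial character. The value $-s$ occurs, since $H$ has trace
$s^2<s^3$. Consequently
\[
d=\frac{s^2+s}2-1=\frac{(s+2)(s-1)}2,\qquad
\lambda=\frac{s+2}2\le\sqrt d,\qquad\frac\lambda d=\frac1{s-1}.
\]

\emph{The tensor.} Choose $W\subset\F_q$ with $0\in W$ and $|W|=q/2$. For
$x=(a,b,y,0)$ with $a\in W$, and $x'=(a',b',y',0)$ with $a'\notin W$, set
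\[
F(x,x')=\frac{g(a+a',b+b')}{\sqrt{2q}}
=\frac1{\sqrt{2q}}\sum_{z\in\F_q}\chi(az^3+bz)\,\chi(a'z^3+b'z).
\]
Set $F=0$ outside this rectangle. Then $F$ has rank at most $q$. By
\eqref{eq:gold}, $F(x,x')^2=(1-f(x+x'))/2$ on the rectangle. So $F$ takes values
in $\{0,\pm1\}$ and vanishes on adjacent pairs. Each side of the rectangle has
density $1/(2m)$. Since $w_{a+a'}\ne0$, exactly half of its entries are nonzero.
Thus
\[
\|F\|_{L^2}^2=\frac1{8m^2}=\frac{q^2}{8s^2}\ge2^{-7}\min\{1,r^2/s^2\}.
\]
If $r\ge2$, then $q\le r$, as required. If $r=1$, then $q=2$, and we keep only the
rows with $b=0$. The resulting $F$ is the indicator of
$\{(0,0,y,0)\}_y\times\{(1,1,y',0)\}_{y'}$. It has rank one and
$\|F\|_{L^2}^2=1/(4s^2)$, so the same bound holds. In both cases take
$T(x)=F(x_1,x_2)$. The last inequality of the theorem follows from $s^2\le2d$.

\emph{Larger graphs.} Fix a connected $d$-regular graph with $d\ge3$. A uniformly
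random $N$-fold covering graph has, with probability tending to one as
$N\to\infty$, all its new eigenvalues at most $2\sqrt{d-1}+o(1)$ in absolute value
\cite{BC}. Our graph therefore has an $N$-fold cover with $\lambda\le2\sqrt d$ for
every large $N$. Compose $F$ with the covering map in both arguments. This
preserves its rank, its values and its $L^2$ norm, and the result still vanishes
on adjacent pairs.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
For the upper bound, use Theorem~\ref{thm:main} or the estimator $\hat T=0$. For
the lower bound, let $s$ be the least power of two with $s\ge1+1/\theta_0$. Then
$4\le s\le4/\theta_0$. The first graph of Theorem~\ref{thm:lower} has
$\lambda/d\le\theta_0$, and on it the pair $\pm T$ forces mean squared error at
least $2^{-7}\min\{1,r^2\theta_0^2/16\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tt}]
Let $F$ be the rank-one indicator constructed above, and set
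\[
T(x)=1-\prod_{i=1}^{\lfloor t/2\rfloor}\big(1-F(x_{2i-1},x_{2i})\big).
\]
This tensor vanishes on walks. It depends on each $x_i$ only through membership in
one set, so its Tucker ranks are at most $2$. A cut between consecutive modes
splits at most one factor, which has rank at most $2$. So the tensor-train ranks
are at most $3$. Under the uniform measure the factors are independent, and each
vanishes with probability $1/(4s^2)$. This gives the stated norm.
\end{proof}

\end{document}
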